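# The Price of a Latent State: Belief Space Metric versus Predictive Metric in POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covering analyses of off-policy evaluation (OPE) in POMDPs compare histories by the distance between their beliefs. This distance depends on the latent space, which the data do not identify. We ask whether the latent space can always be chosen so that histories with nearly the same observable future have nearly the same belief. With one action it can. With two actions it cannot. If the past beyond $j$ steps changes the next observation's law by at most $v_j$, the best achievable belief distance between histories sharing $T$ steps is, in the worst case over processes, exactly $1-\prod_{j\ge T}(1-v_j)$. Already with two actions, a forgetting latent space is guaranteed if and only if $\sum v_j<\infty$, whereas $\sum v_j^2<\infty$ makes the predictions of a uniformly noisy process forget. We also construct a process whose predictions have polynomial covering numbers, while every POMDP generating it has infinite belief covering number, or $2^{\Omega(H)}$ at horizon $H$. For this process, coverage in the predictive metric is polynomial and worst-case coverage in every belief metric is infinite.

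## 1 INTRODUCTION

Treating the histories of a partially observable Markov decision process (POMDP) as states makes coverage coefficients exponential in the horizon. Zhu and Lu (2026) reduce this cost by merging histories with close beliefs. Two structural quantities govern the gain: the covering number of the reachable beliefs, and the window after which beliefs forget the past (their Assumption 6).

Neither quantity is determined by the data. Every process is generated by a POMDP whose latent state is the entire history. Its beliefs are distinct point masses, the case in which Zhu and Lu note that covering gains nothing. The same process may have another description with tightly clustered beliefs. Since the algorithms never see the latent state, the analyst may use the most favorable description.

One constraint is unavoidable: two beliefs are at least as far apart as the futures they predict. This leads to our question.

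*Is that the only constraint? If the observable predictions of a process have a small cover, or forget quickly, is the same true of the beliefs in some POMDP that generates it?*

**Our Contributions.** The answer is no, and Table 1 quantifies the gap.

- We determine the exact worst-case forgetting rate of the best latent space (Theorems 1 and 3). Two actions suffice to make summability necessary and to force the optimal power-law exponent (Theorem 4).
- We separate predictive and belief covering numbers, polynomial versus infinite (Theorem 5).
- Our lower bounds allow arbitrary measurable latent spaces. The two-action bounds extend to misspecified models whose average prediction error vanishes (Theorem 6).
- We carry the separation over to OPE coverage (Corollary 2), and show that double sampling can be analyzed directly in the predictive metric (Proposition 3).

## 2 RELATED WORKS

**Belief covering and forgetting.** Covering numbers were used for planning and learning by Hsu et al. (2007) and Zhang et al. (2012). Kara and Yüksel (2022) use filter forgetting for finite-window control. These works fix the latent space. Zhang and Jiang (2025) point out that it is not grounded in the data, and study its misspecification. Predictive representations (Littman et al., 2001) dispense with it, and some have no finite-state realization (Jaeger, 2000). That obstruction counts states and already occurs with one action, where there is no metric obstruction.

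**Chains with long memory.** Our upper bound adapts the random-order decomposition of Kalikow (1990) and the regenerative constructions of Lalley (1986), Berbee (1987) and Comets et al. (2002). The product $\prod(1-v_j)$ appears there as a sufficient condition for regeneration. Square summability is the uniqueness condition of Johansson and Öberg (2003). The new point here is that, once there are actions, no latent construction can improve on the product.

**Coupling and exclusion.** Two interactive systems can be coupled to disagree with probability equal to their distinguishing advantage (Lanzenberger and Maurer, 2020). Many ordinary random variables can be coupled simultaneously with comparable pairwise guarantees (Angel and Spinka, 2019). Our problem involves many interactive systems at once.

The idea that ruling out an outcome forces a hidden variable to be informative comes from Pusey et al. (2012). Perry et al. (2015) prove a linear information lower bound for a one-shot exclusion game, and Theorem 5 builds a hashed variant of their game into a process. Our meta-theorem gives a sharp bound for partial exclusion and handles many time scales at once.

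**Table 1: Comparison of the two metrics.** The first three rows concern binary processes with one-step probabilities at least $1/4$.

| Criteria | Predictive metric | Best belief metric (two actions, worst case) |
|---|---|---|
| Condition guaranteeing forgetting | $\sum v_j^2<\infty$ suffices | exactly $\sum v_j<\infty$ |
| Forgetting rate, $v_j\asymp j^{-\alpha}$, $\alpha>1/2$ | $O(T^{1/2-\alpha})$ | $\Theta(T^{1-\alpha})$ if $\alpha>1$, otherwise $1$ |
| Log covering number, same $v$ | $O(\varepsilon^{-1/(\alpha-1/2)})$ | $\Theta(\varepsilon^{-1/(\alpha-1)})$ if $\alpha>1$, otherwise $\infty$ |
| Covering number in Theorem 5 | $O(\varepsilon^{-52})$ | $\infty$, or $2^{\Omega(H)}$ at horizon $H$ |

## 3 PRELIMINARIES

**Controlled Processes:** The sets $\mathcal O$ and $\mathcal A$ are finite, and rewards are treated as part of the observations. A history of length $h$ is $\tau=(o_1,a_1,\dots,a_{h-1},o_h)$. A process $p$ consists of a law for $o_1$ and kernels $p(\cdot\mid\tau,a)$ for the next observation. A history is *reachable* if its observations have positive probability given its actions.

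**Predictive Metric:** A continuation rule $\sigma$ chooses actions from what has been seen since it started. Let $P^\sigma_\tau$ be the law of the infinite future after $\tau$. For reachable histories, define
$$D(\tau,\tau')=\sup_\sigma \mathrm{TV}(P^\sigma_\tau,P^\sigma_{\tau'}),$$
where $\mathrm{TV}$ is half the $L_1$ distance.

**Realizations:** A POMDP $M$ has a measurable latent space, an initial law, an emission kernel $\mathbb O(s)$ and a transition kernel $\mathbb T(s,a)$. Time-dependent models are included by putting the time in the state. The belief $\mathbf b(\tau)$ is the law of $s_h$ given $\tau$.

We call $M$ a *realization* of $p$ if it gives the same observation law under every action sequence. It is an *$H$-realization* if this holds for the first $H$ observations. Every process has a finite $H$-realization. In any realization, data processing gives
$$D(\tau,\tau')\le \mathrm{TV}(\mathbf b(\tau),\mathbf b(\tau')).$$

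**Covering and Forgetting:** Let $N_M(\varepsilon)$ be the least number of closed TV balls of radius $\varepsilon$ that cover the reachable beliefs. Their centers may be arbitrary probability measures.

The window $\phi_T(\tau)$ consists of the last $T$ observations and the $T-1$ actions between them. It equals $\tau$ if $\tau$ is shorter. Over reachable histories, set
$$\rho_M(T)=\sup_{\phi_T(\tau)=\phi_T(\tau')}\mathrm{TV}(\mathbf b(\tau),\mathbf b(\tau')).$$
The fast-forgetting assumption of Zhu and Lu is $\rho_M(T)\to0$. We write $N_p$ and $\rho_p$ for the corresponding quantities on reachable histories under $D$.

**Memory Profiles:** A *profile* is a sequence $1/2\ge v_1\ge v_2\ge\cdots$ tending to zero. We write $p\in\mathcal P(v)$ if, for every $j$, window $u$ and action $a$,
$$\sum_o\ \inf_{\tau:\phi_j(\tau)=u}p(o\mid\tau,a)\ge1-v_j.$$
For two observations, this says exactly that histories with the same $j$-window have next-observation laws within $v_j$ in TV. Put
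$$\Gamma_v(T)=1-\prod_{j\ge T}(1-v_j).$$

## 4 ANALYSIS OVERVIEW

This section constructs a good latent space and gives the tool that limits all others. We begin with two standard facts. All proofs are in the appendices.

**Proposition 1.**

(a) If $|\mathcal A|=1$, some realization has $\rho_M=\rho_p$ and $N_M(\varepsilon)\le|\mathcal O|N_p(\varepsilon)$.

(b) For any action set, if $p\in\mathcal P(v)$ and all one-step probabilities are at least $c>0$, then $\rho_p(T)\le\big(c^{-1}\sum_{j\ge T}v_j^2\big)^{1/2}$.

With several actions, we take the latent state to be a window of random length.

**Theorem 1 (Random-window realization).** If $\sum_jv_j<\infty$, every $p\in\mathcal P(v)$ has a countable realization with $\rho_M(T)\le\Gamma_v(T)$ for all $T$. Hence $N_M(\varepsilon)\le(|\mathcal O||\mathcal A|+1)^T$ whenever $\Gamma_v(T)\le\varepsilon$.

### 4.1 The Lower Bound in a Nutshell

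Past actions store a string $x$, and future actions supply a hash seed $y$. The observations are then biased against the hash of $x$. We show that only a latent state with substantial information about $x$ can produce this bias.

For bits $x_i,y_i$, with $y_0=1$, define
$$z_t(x,y)=\sum_{i=1}^{4t}x_i\,y_{4t-i}\pmod 2.$$
For integers $1\le k<m$, let
$$X=\{x\in\mathbb F_2^{4m}:x_1=\dots=x_{2k}=0\},\qquad Y=\mathbb F_2^{4m},\qquad Z=(z_{k+1},\dots,z_m).$$
The following is a variant of the leftover hash lemma (Impagliazzo et al., 1989).

**Lemma 1.** Let $x\in X$ and $y\in Y$ be uniform. For each $y$, the vector $Z(x,y)$ is uniform. For every $f:X\to\mathbb R$,
$$\mathbb E_y\max_z\big|\mathbb E_x[f\mid Z(x,y)=z]-\mathbb E_xf\big|\le2^{-k}\sqrt{\mathbb E_xf^2}.$$

**Theorem 2 (Meta-theorem).** Let $\mathcal T$ be a set of reachable histories of a POMDP $M$. Suppose each $\tau\in\mathcal T$ has a label $x(\tau)\in X$, and every label occurs. Suppose each $y\in Y$ specifies a *test*: a fixed action sequence and a function $W\in\mathbb F_2^{m-k}$ of the observations it produces. Assume
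$$\Pr_M\big(W=Z(x(\tau),y)\mid\tau,\text{ test }y\big)\le\kappa\,2^{-(m-k)}\quad\text{for all }\tau\in\mathcal T,\ y\in Y.\tag{1}$$
Then, for $0\le\varepsilon<1-\kappa$, the histories whose beliefs lie in any one ball of radius $\varepsilon$ carry at most a fraction $4^{-k}(1-\kappa-\varepsilon)^{-2}$ of the labels.

In particular, covering $\mathbf b(\mathcal T)$ takes at least $4^k(1-\kappa-\varepsilon)^2$ balls, and its diameter is at least $1-\kappa-2^{-k}$.

### 4.2 Why Do Actions Matter?

Consider $n$ coins with biases $\pm\delta/2$. Any two sign patterns give laws within $O(\delta\sqrt n)$ of each other. The mass shared by *all* sign patterns, however, is only $(1-\delta)^n$.

An observer runs one test, and faces the first quantity. A latent state must be ready for every test. If a later action determines how the past sets the signs, a state that has forgotten the past can use only the shared mass. This gives an exact answer.

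**Theorem 3 (Exact forgetting rate).** For every profile $v$ and every $T\ge1$,
$$\sup_{p\in\mathcal P(v)}\ \inf_{M\text{ realizes }p}\rho_M(T)=\Gamma_v(T),$$
where the supremum is over processes with two observations and any finite action set.

## 5 EXAMPLES OF APPLICATION

We now apply the meta-theorem to two explicit processes with $\mathcal O=\mathcal A=\{0,1\}$.

A *marker* is an index $e$ with $a_{e-1}=a_e=1$. When $o_{h+1}$ is generated, let $e\le h$ be the last marker, and call $h-e$ the *age*. The marker defines
$$x_i=a_{e-1-i},\qquad y_i=a_{e+2i}\qquad(i\ge1),$$
where actions before time 1 are read as $0$. Observations are fresh fair coins unless a rule below applies.

### 5.1 Analysis of Fast Forgetting

**The Biased Process.** Fix a profile $v$. At age $8t$, for $t\ge1$, the observation equals $z_t(x,y)$ with probability $(1-v_{12t+2})/2$.

**Theorem 4.** The biased process lies in $\mathcal P(v)$, and its one-step probabilities are at least $1/4$. Let
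$$g(k)=1-\exp\Big(-\tfrac1{12}\sum_{j\ge12k+14}v_j\Big).$$

(a) Every realization satisfies, for all $k\ge1$ and $\varepsilon<g(k)$,
$$\rho_M(2k)\ge g(k)-2^{-k},\qquad N_M(\varepsilon)\ge4^k(g(k)-\varepsilon)^2.$$
If $\sum v_j=\infty$, then $\rho_M(T)=1$ for all $T$ and $N_M(\varepsilon)=\infty$ for all $\varepsilon<1$.

(b) If $H\ge24k+3$, every $H$-realization has two histories of length $8k+1$ with the same $2k$-window and belief distance at least $1-e^{-kv_{24k+2}}-2^{-k}$.

**Corollary 1 (Power laws).** For $v_j=j^{-\alpha}/2$ with $\alpha>1/2$, the biased process has
$$\rho_p(T)=O(T^{1/2-\alpha}),\qquad \log N_p(\varepsilon)=O(\varepsilon^{-1/(\alpha-1/2)}).$$
If $\alpha\le1$, no realization is fast-forgetting. If $\alpha>1$, then
$$\inf_M\rho_M(T)=\Theta(T^{1-\alpha}),\qquad\inf_M\log N_M(\varepsilon)=\Theta(\varepsilon^{-1/(\alpha-1)}).$$

**Remark 1.** Take $\alpha=3/4$. A window of $O(\varepsilon^{-4})$ steps determines the law of the entire future to within $\varepsilon$, under every continuation rule. Yet every POMDP generating the first $H$ steps has almost mutually singular beliefs at two histories that share about $H/12$ steps.

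### 5.2 Analysis of Covering Numbers

**The Exclusion Process.** For each $k\in\{1,2,4,\dots\}$, the observations at ages $16k+1,\dots,17k$ form a *trial* of size $k$. Its *forbidden word* is $(z_{k+1},\dots,z_{2k})(x,y)$, which is determined before the trial starts. A new marker cancels the remaining trials of the old one.

A trial *fires* if it reaches its last step and its first $k-1$ observations match the forbidden word. Its last observation is then the complement of the word's last letter.

**Theorem 5.** The exclusion process has $N_p(\varepsilon)=O(\varepsilon^{-52})$. Every realization has $N_M(\varepsilon)=\infty$ for all $\varepsilon<1$. If $H\ge25k+3$, every $H$-realization needs at least $4^k(1-\varepsilon)^2$ balls to cover the beliefs at time $8k+1$.

We have not optimized the exponent. The gap comes from large *relative* changes in the probabilities of rare futures, as the next result shows.

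**Proposition 2.** Let $\eta>0$. Suppose the reachable histories of each length $h\le H$ have at most $N$ reachable representatives of that length. Suppose each history and its representative give every continuation up to time $H$ probabilities within a factor $e^\eta$, conditional on its actions. Then some finite $H$-realization has its beliefs at each time covered by $|\mathcal O|N$ balls of radius $2H\eta$.

**Misspecified Models.** Run $p$ with uniformly random actions. Call a POMDP $M$ *asymptotically accurate* if every $p$-reachable history is $M$-reachable and its one-step predictions $p_M$ satisfy
$$\liminf_{n\to\infty}\frac1n\sum_{h\le n}\mathbb E\,\mathrm{TV}\big(p(\cdot\mid\tau_h,a_h),\,p_M(\cdot\mid\tau_h,a_h)\big)=0.$$

**Theorem 6.** Theorem 4(a), and the conclusion $N_M(\varepsilon)=\infty$ of Theorem 5, hold for every POMDP that is asymptotically accurate for the respective process.

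### 5.3 Double Sampling

Let $d^\pi$ be the normalized $\gamma$-discounted occupancy of history–action pairs, and let $\mu$ be a data distribution on reachable pairs. For a partition of the reachable histories into cells $B$, define the coverage
$$C_\pi=\sup_{B,a}\frac{d^\pi(B,a)}{\mu(B,a)}.$$
This is the aggregated form of coverage used in the proofs of Theorems 4 and 5 of Zhu and Lu.

**Corollary 2.** Consider the exclusion process, with $2^{-1/4}<\gamma<1$ and $0<\varepsilon<1$.

(a) Take any realization, any $\mu$, and any partition in which each cell has its beliefs in a ball of radius $\varepsilon$. Then the supremum of $C_\pi$ over open-loop policies is infinite.

(b) There are a distribution $\mu$ and a partition into cells of equal-length histories, each of $D$-diameter at most $\varepsilon$, with $\sup_\pi C_\pi=O(\varepsilon^{-52})$.

Predictive coverage is enough for estimation, by a direct adaptation of the usual argument. Let rewards be $r(a_h,o_{h+1})\in[0,1]$, put $V=(1-\gamma)^{-1}$, and write $f(\tau,\pi)=\mathbb E_{a\sim\pi(\tau)}f(\tau,a)$. The data are $n$ independent pairs $(\tau,a)\sim\mu$, each with two independent next observations $o^1,o^2$. Let $\hat f$ minimize, over a finite class $\mathcal F$ of $[0,V]$-valued functions, the empirical mean of
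$$\prod_{i=1,2}\big(f(\tau,a)-r(a,o^i)-\gamma f(\tau ao^i,\pi)\big).$$

**Proposition 3 (Finite sample guarantee).** Assume $Q^\pi\in\mathcal F$. On histories of equal length, assume that $\pi$ is $L_\pi$-Lipschitz from $D$ to TV, and that each $f(\cdot,a)$ is $L_Q$-Lipschitz in $D$. Fix a partition into cells of equal-length histories with $D$-diameter at most $\varepsilon$. With probability at least $1-\delta$, the discounted return $J(\pi)$ satisfies
$$\big|\mathbb E\hat f(o_1,\pi)-J(\pi)\big|\le2V^2\sqrt{C_\pi}\Big(\frac{\log(2|\mathcal F|/\delta)}n\Big)^{1/4}+VL\varepsilon,$$
where $L=3L_Q+(1+2L_\pi)V$.

## A CONSTRUCTING REALIZATIONS

**Proof of Proposition 1.** (a) Let the state be the sequence $(o_h,o_{h+1},\dots)$. It emits its first coordinate and moves by the shift. Histories ending in the same observation then have belief distance exactly $D$, which gives both claims.

(b) Start from two histories with the same $T$-window. After $i$ common further steps, they have the same $(T+i)$-window. Their next-observation laws $q,q'$ therefore satisfy $\mathrm{TV}(q,q')\le v_{T+i}$, so
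$$\mathrm{KL}(q\|q')\le c^{-1}\sum_o(q(o)-q'(o))^2\le2v_{T+i}^2/c.$$
The chain rule and Pinsker's inequality finish the proof. ∎

**Proof of Theorem 1.** Put $v_0=1$ and $\lambda_j=v_{j-1}-v_j$. We first construct probability kernels $q_j$ with
$$p(o\mid\tau,a)=\sum_{j\ge1}\lambda_j\,q_j(o\mid\phi_j(\tau),a).\tag{2}$$

Let $m_j(o\mid u,a)=\inf_{\phi_j(\tau)=u}p(o\mid\tau,a)$. Along the windows of a fixed history, the measures $m_j$ increase with $j$, lie below $p$, and have mass at least $1-v_j$.

Suppose $\sum_{i<j}\lambda_iq_i\le m_{j-1}$, where $m_0=0$. Then $m_j-\sum_{i<j}\lambda_iq_i$ is nonnegative, depends only on the $j$-window and $a$, and has mass at least $\lambda_j$. Let $q_j$ be its normalization, chosen arbitrarily if the mass is zero. Then $\sum_{i\le j}\lambda_iq_i\le m_j$. The full sum lies below $p$ and has mass one, which proves (2).

Let $K$ and $R'$ be independent positive integers with
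$$\Pr(K\le j)=1-v_j,\qquad\Pr(R'\le T)=1-\Gamma_v(T).$$
Summability makes $R'$ finite. The variable $R=\max(K,R'-1)$ has the same law as $R'$, since
$$\Pr(R\le T)=(1-v_T)(1-\Gamma_v(T+1))=1-\Gamma_v(T).$$

A latent state is a pair $(r,u)$, where $\Pr(R=r)>0$ and $u$ is an $r$-window. It emits the last observation of $u$. The initial state is $(R,o_1)$, with independent coordinates. Under action $a$, the state $(r,u)$ moves as follows.

1. Draw $(j,r')$ from the law of $(K,R')$ given $R=r$.
2. Draw $o\sim q_j(\cdot\mid\phi_j(u),a)$.
3. Move to $(r',\phi_{r'}(uao))$.

We claim that $\mathbf b(\tau)$ is the law of $(R,\phi_R(\tau))$. This holds at time 1. Suppose it holds at $\tau$. Then $(j,r')$ has the product law of $(K,R')$. Since $j\le r$ and $r'\le r+1$, we have $\phi_j(u)=\phi_j(\tau)$ and $\phi_{r'}(uao)=\phi_{r'}(\tau ao)$. By (2),
$$\Pr(o,r'\mid\tau,a)=p(o\mid\tau,a)\Pr(R'=r').$$
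This proves the claim at $\tau ao$ and shows that the model realizes $p$.

Two histories with the same $T$-window give the same state whenever $R\le T$. Hence $\rho_M(T)\le\Gamma_v(T)$. There are at most $(|\mathcal O||\mathcal A|+1)^T$ windows, which gives the covering bound. ∎

**Proof of Proposition 2.** Define an automaton with states $(h,c_h,o_h)$. It draws $o_1$ as $p$ does, and $c_1$ is the representative of $o_1$. It then draws $o_{h+1}\sim p(\cdot\mid c_h,a_h)$, and $c_{h+1}$ is the representative of $c_ha_ho_{h+1}$.

Let $P(\tau)$ and $\tilde P(\tau)$ be the probabilities of the observations in $\tau$, given its actions, under $p$ and under the automaton. Each replacement by a representative changes the probability of the remaining trajectory by a factor of at most $e^\eta$. Thus
$$e^{-H\eta}P\le\tilde P\le e^{H\eta}P$$
on full trajectories, and by summation on their prefixes.

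Put $w=e^{-H\eta}$. The function $(P-w\tilde P)/(1-w)$ is nonnegative and normalized, and summing out its last observation gives its value on the prefix. It therefore defines a process, which we realize with the history as state.

At time 1, enter the automaton with probability $w$ and this second model otherwise. The mixture realizes $P$. At each reachable $\tau$, the belief puts mass $w\tilde P(\tau)/P(\tau)\ge e^{-2H\eta}\ge1-2H\eta$ on a single automaton state. There are at most $|\mathcal O|N$ such states at each time. ∎

## B THE META-THEOREM

**Proof of Lemma 1.** For a nonzero $u=(u_{k+1},\dots,u_m)$, consider the linear form $\ell_{u,y}(x)=u\cdot Z(x,y)$ on $X$. Let $t$ be the largest index with $u_t=1$. The coefficient of $x_{4t}$ is $1$, so the form is nonzero. As this holds for every $u\neq0$, the vector $Z(x,y)$ is uniform.

For $1\le j\le4t-2k-1$, the coefficient of the free coordinate $x_{4t-j}$ is $y_j$ plus a function of $y_1,\dots,y_{j-1}$. These coefficients are jointly uniform when $y$ is uniform. So $\ell_{u,y}$ equals any given form with probability at most $2^{-(4t-2k-1)}$.

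Write $\hat f(\ell)=\mathbb E_x[f(x)(-1)^{\ell(x)}]$. Cauchy–Schwarz and Parseval's identity give
$$\mathbb E_y|\hat f(\ell_{u,y})|\le2^{-2t+k+1/2}\sqrt{\mathbb E f^2}.$$
Expanding the indicator of $\{Z=z\}$ in characters gives
$$\mathbb E[f\mid Z=z]-\mathbb Ef=\sum_{u\ne0}(-1)^{u\cdot z}\hat f(\ell_{u,y}).$$
There are $2^{t-k-1}$ vectors $u$ with largest index $t$. The lemma follows because
$$\sum_{t>k}2^{t-k-1}\,2^{-2t+k+1/2}\le2^{-k}.\qquad∎$$

**Proof of Theorem 2.** Fix a ball with center $\nu$. Let $G$ be the set of labels it meets, and put $\theta=|G|/|X|$. For each $x\in G$, choose a history $\tau_x$ with label $x$ whose belief lies in the ball.

Let $f(x,\cdot)\in[0,1]$ be the density of $\mathbf b(\tau_x)\wedge\nu$ with respect to $\nu$. Set $f(x,\cdot)=0$ for $x\notin G$. Then
$$\int\mathbb E_xf(x,s)\,\nu(ds)\ge(1-\varepsilon)\theta,\qquad\mathbb E_xf(x,s)^2\le\theta.\tag{3}$$

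Let $\Lambda_y(\cdot\mid s)$ be the law of $W$ when test $y$ starts from latent state $s$. By the Markov property, it does not depend on the history. Since $f(x,\cdot)\nu\le\mathbf b(\tau_x)$, condition (1) gives, for each $y$,
$$
\begin{aligned}
\kappa\theta&\ge2^{m-k}\,\mathbb E_x\int f(x,s)\,\Lambda_y(Z(x,y)\mid s)\,\nu(ds)\\
&=\int\sum_z\Lambda_y(z\mid s)\,\mathbb E_x[f(x,s)\mid Z(x,y)=z]\,\nu(ds)\\
&\ge\int\min_z\mathbb E_x[f(x,s)\mid Z(x,y)=z]\,\nu(ds).
\end{aligned}
$$
The equality uses the uniformity of $Z$. Average over $y$, apply Lemma 1 for each $s$, and use (3):
$$\kappa\theta\ge(1-\varepsilon)\theta-2^{-k}\sqrt\theta.$$
This is the claimed bound on $\theta$. The covering bound follows because a cover must meet every label.

Finally, suppose the diameter is some $\Delta<1-\kappa$. A ball of radius $\Delta$ about any belief in $\mathbf b(\mathcal T)$ has $\theta=1$, so $\Delta\ge1-\kappa-2^{-k}$. ∎

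**Proof of Theorem 3.** The upper bound is Theorem 1 when $v$ is summable. Otherwise $\Gamma_v(T)=1$ and it is trivial.

For the lower bound, fix $k<m$ and take the action set $X\sqcup Y\sqcup\{*\}$. Suppose the actions, including the current one, end in
$$(x,\ *^{T-1},\ y,\ *^{i-1}),\qquad 1\le i\le m-k.$$
Then the next observation equals $z_{k+i}(x,y)$ with probability $(1-v_{T+i-1})/2$. All other observations are fair coins. At most one pattern applies, since $y$ must be the last action other than $*$.

Two distinct histories with the same $j$-window and the same current action share their last $j$ actions. If either has a pattern with $T+i\le j$, both have it, and their kernels agree. Otherwise both kernels are within $v_j/2$ of a fair coin. Hence $p\in\mathcal P(v)$.

Let $\tau_x$ have actions $(x,*^{T-1})$ and all observations $0$. These histories share their $T$-window. Test $y$ plays $(y,*^{m-k-1})$, and $W$ lists the resulting observations. Condition (1) holds with $\kappa=\prod_{j=T}^{T+m-k-1}(1-v_j)$. Every realization therefore has $\rho_M(T)\ge1-\kappa-2^{-k}$. Let $k$ and $m-k$ tend to infinity. ∎

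## C THE TWO-ACTION PROCESSES

Label a history by its last $4m$ actions, with $x_i$ the $i$-th most recent. The *basic test* $y$ plays
$$(1,1,\ 0,y_1,\ 0,y_2,\ \dots,\ 0,y_{4m}).$$
Its second action is a marker, and it creates no later marker. The strings read by this marker are exactly the label $x$ and the seed $y$.

**Proof of Theorem 4.** The bound $1/4$ follows from $v_1\le1/2$. Both the event that the age is $8t$ and the value of $z_t$ are determined by the last $12t+2$ actions, including the current one.

Take two distinct histories with the same $j$-window and current action. If either has age $8t$ with $12t+2\le j$, their kernels agree. Otherwise both kernels are within $v_j/2$ of a fair coin. Thus $p\in\mathcal P(v)$.

Let $\mathcal T$ consist of the histories of length $4m+1$ with labels in $X$ and all observations $0$. They share their $2k$-window. Run the basic test, and let $W$ list the observations at ages $8t$ for $k<t\le m$. These observations are independent given the actions, so (1) holds with
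$$\kappa=\prod_{k<t\le m}(1-v_{12t+2})\le\exp\Big(-\tfrac1{12}\sum_{j=12k+14}^{12m+13}v_j\Big).$$
The inequality uses the monotonicity of $v$.

Apply Theorem 2 and let $m\to\infty$ to obtain the two bounds in (a). If $\sum v_j=\infty$, then $g\equiv1$. Letting $k\to\infty$ gives the last claim of (a), because $\rho_M$ is nonincreasing.

For (b), take $m=2k$. The test ends at time $24k+3$, and $\kappa\le e^{-kv_{24k+2}}$. ∎

**Proof of Corollary 1.** Proposition 1(b) bounds $\rho_p$, and choosing one history per window bounds $N_p$. The case $\alpha\le1$ is Theorem 4(a).

For $\alpha>1$, we have $\Gamma_v(T)=O(T^{1-\alpha})$ and $g(k)=\Theta(k^{1-\alpha})$. Theorem 1 gives the upper bounds. For the lower bounds, apply Theorem 4(a) with $k=\lceil T/2\rceil$, and with the largest $k$ such that $g(k)\ge2\varepsilon$, respectively. ∎

**Proof of Theorem 5.** *Beliefs.* Suppose first that $k$ is a power of two, and take $m=2k$. Let $\mathcal T$ contain all reachable histories of length $8k+1$ with labels in $X$. Run the basic test followed by $k$ zeros, and let $W$ list the last $k$ observations. Then $W$ never equals $Z(x,y)$, so (1) holds with $\kappa=0$. The test ends at time $25k+3$.

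Theorem 2 gives the bound $4^k(1-\varepsilon)^2$. As in the definition of the process, $k$ in the statement ranges over the trial sizes $1,2,4,\dots$. The largest admissible $k$ exceeds $(H-3)/50$, so the bound is $2^{\Omega(H)}$. Letting $k\to\infty$ gives $N_M(\varepsilon)=\infty$.

*Predictions.* Fix $n\ge1$ and a reachable history $\tau$. Call a trial of its last marker *urgent* if it has size greater than $n$, has between $1$ and $n$ observations remaining, and has matched its forbidden word so far. An urgent trial has already started, so there is at most one.

The *summary* of $\tau$ consists of $\phi_{25n+2}(\tau)$ and the remaining letters of the urgent trial's word, which are empty if there is no urgent trial. There are at most $4^{25n+2}\,2^{n+1}=2^{51n+5}$ summaries.

Modify the future after $\tau$ by letting only the following trials fire.

1. Trials of size at most $n$.
2. The urgent trial.
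3. Trials of size $k>n$ whose marker is the $j$-th future action, for some $j\ge8k+2$.

All other trials are disabled and end with a fair coin.

The modified future depends on $\tau$ only through its summary. Indeed, whether a trial of the first kind fires, and what it outputs, is determined by the last $25n+2$ actions (including the current one) and the last $n$ observations. For the urgent trial, it is determined by the recorded letters, the last action of $\tau$, and the future. A trial of the third kind reads only the future.

Under any continuation rule, the true and modified futures can be coupled until a disabled trial fires. A trial with $r$ observations still to come fires with probability at most $2^{1-r}$, since $r-1$ fresh fair coins must match a word fixed beforehand.

At most one disabled trial is in progress at $\tau$. It either cannot fire or has $r>n$. For each size $k>n$, at most $8k+2$ disabled trials can start later: one from the last marker of $\tau$, and at most $8k+1$ from future markers. The coupling therefore fails with probability at most
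$$2^{-n}+\sum_{k>n}(8k+2)2^{1-k}\le(16n+37)2^{-n}.$$
Histories with the same summary thus have $D\le(32n+74)2^{-n}$. Choosing the least $n$ for which this is at most $\varepsilon$ gives $N_p(\varepsilon)=O(\varepsilon^{-52})$. ∎

**Proof of Theorem 6.** Fix $k,m$ as in the preceding proofs, and fix $\eta>0$. Let $\ell$ be $4m$ plus the length of a test. Let $e_h$ denote the TV prediction error at step $h$.

Asymptotic accuracy implies $\inf_h\sum_{i<\ell}\mathbb Ee_{h+i}=0$. Hence some reachable history $\tau_0$, of some length $h$, satisfies
$$\mathbb E\Big[\sum_{i<\ell}e_{h+i}\ \Big|\ \tau_0\Big]\le8^{-\ell}\eta.$$
In both processes, every positive one-step probability is at least $1/4$, and each action has probability $1/2$. So the prediction error is at most $\eta$ after every reachable extension of $\tau_0$ by fewer than $\ell$ steps, for either action.

Take $\mathcal T$ to be the $p$-reachable $4m$-step extensions of $\tau_0$ with labels in $X$. For the biased process, require the new observations to be $0$, so that these histories share their $2k$-window.

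By stepwise coupling, the law of each test's outcome under $M$ is within $\ell\eta$ of its law under $p$. Thus (1) holds for $M$ with $\kappa$ replaced by $\kappa+2^{m-k}\ell\eta$. Apply Theorem 2, let $\eta\to0$, and then take the same limits as before. ∎

## D DOUBLE SAMPLING ANALYSIS

**Proof of Corollary 2.** (a) Suppose $C_\pi\le C$ for every open-loop policy. Let $k$ be a power of two, and take $m=2k$. For $x\in X$, let $P_x$ be the law of the history of length $8k+1$ under an open-loop policy whose first $8k$ actions give label $x$. Each cell satisfies
$$(1-\gamma)\gamma^{8k}P_x(B)\le C\mu(B).$$
Apply Theorem 2 to the set $\mathcal T$ from the proof of Theorem 5. It shows that $P_x(B)>0$ for at most a fraction $4^{-k}(1-\varepsilon)^{-2}$ of the labels. Averaging over $x$ and summing over $B$ gives
$$C\ge(1-\gamma)(1-\varepsilon)^2(4\gamma^8)^k.$$
The right side is unbounded because $4\gamma^8>1$.

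(b) Partition the histories into at most $N=N_p(\varepsilon/2)$ sets of diameter at most $\varepsilon$, and split each set by length. Choose $\mu$ to give each cell–action pair of length $h$ mass at least $(1-\gamma)\gamma^{h-1}/(2N)$. Then $C_\pi\le2N$ for every policy. ∎

**Proof of Proposition 3.** Fix reachable histories $\tau,\tau'$ of equal length and an action $a$. Let $q,q'$ be their next-observation laws. We first prove a predictive analogue of Lemma 1 of Zhu and Lu:
$$\sum_o\min(q_o,q'_o)\,D(\tau ao,\tau'ao)\le2D(\tau,\tau').\tag{4}$$

For each $o$, choose a continuation rule, and let $P_o,P'_o$ be the resulting future laws. Playing $a$ and then following these rules shows that
$$\tfrac12\sum_o\|q_oP_o-q'_oP'_o\|_1\le D(\tau,\tau').$$
The triangle inequality gives
$$\min(q_o,q'_o)\|P_o-P'_o\|_1\le\|q_oP_o-q'_oP'_o\|_1+|q_o-q'_o|.$$
Sum over $o$, use $\mathrm{TV}(q,q')\le D(\tau,\tau')$, and optimize the rules separately. This proves (4).

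Define the Bellman residual
$$g_f(\tau,a)=f(\tau,a)-\mathbb E_o[r(a,o)+\gamma f(\tau ao,\pi)].$$
The quantity inside the expectation lies in $[0,V]$, and $f(\cdot,\pi)$ is $(L_Q+VL_\pi)$-Lipschitz. Split $q$ and $q'$ into their common part and their remainders. By (4), $g_f(\cdot,a)$ is Lipschitz with constant $L_Q+V+2(L_Q+VL_\pi)=L$.

Each double-sampling loss lies in $[-V^2,V^2]$ and has mean $\mathbb E_\mu g_f^2$. Since $g_{Q^\pi}=0$, Hoeffding's inequality and a union bound give, with probability at least $1-\delta$,
$$\mathbb E_\mu g_{\hat f}^2\le2V^2\sqrt{2\log(2|\mathcal F|/\delta)/n}.$$
Let $\iota(B,a)=\inf_{\tau\in B}|g_{\hat f}(\tau,a)|$. By the Lipschitz bound and Cauchy–Schwarz,
$$\mathbb E_{d^\pi}|g_{\hat f}|\le\sum_{B,a}d^\pi(B,a)\,\iota(B,a)+L\varepsilon\le\sqrt{C_\pi\,\mathbb E_\mu g_{\hat f}^2}+L\varepsilon.$$
The telescoping identity $\mathbb E\hat f(o_1,\pi)-J(\pi)=V\,\mathbb E_{d^\pi}g_{\hat f}$ completes the proof. ∎

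## E LIMITATIONS

Our lower bounds concern latent descriptions, and do not say that OPE is statistically hard for these processes. They also do not affect the policy-only analysis of Zhu and Lu (their Theorem 10), which makes no forgetting assumption on beliefs.

The finite-horizon bounds concern exact realizations. A model allowed a small additive error over $H$ steps can ignore the large trials of the exclusion process. Theorem 6 covers only models whose long-run average error vanishes.

The exact formula in Theorem 3 uses arbitrarily large finite action sets. With two actions we determine the summability threshold and the power-law exponents, but not the constants. We do not know whether every process of finite predictive rank has a realization with finite belief covering numbers at all radii.
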